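# Tensor Principal Component Analysis from Copies of the Input State

Claude

*Autonomous unpublished manuscript*

**Abstract.** The fastest of Hastings' quantum algorithms for tensor principal component analysis starts from copies of the state whose amplitudes are the entries of the spiked tensor. We ask how many such copies are needed to detect the spike when nothing else is supplied. For every order $p\ge3$ and large dimension, we prove a sharp threshold at $\gamma_p\lambda^{-2p/(p-1)}$ copies, where $\lambda$ is the signal-to-noise ratio. The threshold is independent of the dimension and holds against all collective measurements. We compute $\gamma_p$ exactly, as well as the limiting quantum relative entropy, which has a first-order transition. For complex noise and arbitrary dimension, we show that $m$ copies are as useful, up to a constant factor in $\lambda$, as a classical tensor with $m$ entries.

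## 1 Introduction

In the spiked tensor model [2] one observes
$$T_0=\lambda v^{\otimes p}+G,$$
where $v\in\mathbb R^N$ is unknown, $|v|=\sqrt N$, and $G$ is Gaussian noise. Detection means deciding whether $\lambda$ is zero or has a given positive value. When the entries of $T_0$ are known, detection becomes possible at $\lambda$ of order $N^{(1-p)/2}$, with a known sharp constant [3,4]. Polynomial-time algorithms are known at $\lambda$ of order $N^{-p/4}$ [5,6].

Hastings [1] obtained a quartic quantum speedup for a spectral algorithm, and Refs. [7,8] develop this further. His algorithm uses the data twice. The tensor defines a Hamiltonian, and it also defines an input state, made of copies of the $p$-qudit state
$$\psi=|T_0\rangle/|T_0|.$$
The copies serve only to start phase estimation. In this paper we ask what they reveal by themselves. Equivalently, how many copies does it take to notice that a random state has a small, unknown product component?

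Our results are as follows. First, we find the exact threshold in large dimension. Let $z_p$ be the root greater than $1$ of
$$g(z)=(z+p-1)\log z-p(z-1),$$
and put
$$F(z)=z\,(1-1/z)^{-p(p-2)},\qquad \theta_p=F(z_p),\qquad \gamma_p=(\theta_p/p^p)^{1/(p-1)}.$$
With slightly fewer than $\gamma_p\lambda^{-2p/(p-1)}$ copies, no measurement does asymptotically better than guessing. With slightly more, the error probability tends to zero. For $p=3$ the threshold is about $0.679\,\lambda^{-3}$, and for $p=4$ it is about $0.562\,\lambda^{-8/3}$. Second, we compute the relative entropy between the two hypotheses in the large-dimension limit. Third, for complex noise we find the threshold up to a constant for every dimension and number of copies $m$. It lies at $\lambda^2$ of order $\min(m,N^p)^{-(p-1)/p}$, which joins our first result to the classical one.

The closest earlier work concerns product testing. The test of Harrow and Montanaro [9] and its versions with more copies [10,11] estimate the best product approximation to an arbitrary state. For our problem, one can also estimate the top eigenvalue of a one-qudit marginal, which takes $O(\lambda^{-4})$ copies in large dimension [12]. The threshold above is polynomially smaller for every $p\ge3$. Ref. [13] encodes a spiked tensor in a quantum state and proves low-degree hardness for single-copy measurements. To our knowledge, neither the exponent $2p/(p-1)$ nor the existence of a sharp threshold was known.

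The proof compares the effect of adding a copy with the effect of increasing $\lambda$. This is the cavity method [14], combined with the area argument of coding theory [15]. The difficulty is that the states being compared need not commute, so there is no posterior distribution to work with. Frenkel's integral formula [16], used as in Ref. [17], supplies a scalar substitute for the likelihood ratio. We control it by bounding a projection with an explicit certificate. Certificates of this general kind appear in the theory of low-degree estimation [18]; ours comes from a randomized exploration of a hypergraph matching.

### 1.1 Definitions, Random Ensembles, and Notation

Fix $p\ge3$. The vector $v$ is uniform on the real sphere of radius $\sqrt N$. The tensor $G$ is not symmetrized. Its entries are independent standard real Gaussians (the real ensemble) or standard complex Gaussians (the complex ensemble). The tester receives
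$$\rho_\lambda=\mathbb E\,(|\psi\rangle\langle\psi|)^{\otimes m}.$$
We say that detection is *possible* if $\frac12\|\rho_\lambda-\rho_0\|_1\to1$, and *impossible* if this distance tends to $0$. We write
$$\eta=\frac{\lambda^2}{1+\lambda^2},\qquad b=(p-1)^2.$$
The normalized trace is $\tau$, and $D(A\|B)=\tau(A\log A-A\log B)$. Logarithms are natural.

We have $g(1)=g'(1)=0$ and $g''(z)=(z-p+1)/z^2$, so $z_p$ is unique. The inequality $2\log x<x-1/x$ at $x=p-1$ gives $g(b)<0$, so $z_p>b$. Also
$$\frac{F'(z)}{F(z)}=\frac{z-b}{z(z-1)},\tag{1}$$
so $F$ increases on $[b,\infty)$. For $\theta\ge\theta_p$, let $z(\theta)\ge z_p$ solve $F(z)=\theta$, and define
$$\Phi(\theta)=\tfrac1p\,z^{1/p-1}g(z)\quad\text{at }z=z(\theta).$$

### 1.2 Outline

Section 2 reduces the problem to the spectrum of one deterministic matrix. It states Theorem 1 on that spectrum and deduces the threshold, Theorem 2. Section 3 proves the main estimate, and Section 4 uses it to prove Theorem 1. Section 5 treats arbitrary dimension, and Section 6 discusses what remains open. An elementary inequality is proved in the appendix.

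## 2 Detection from Copies

### 2.1 Matchings

An *edge* is an ordered $p$-tuple of distinct points, and a *matching* is a set of disjoint edges. For a set $\Omega$ of $pm$ points, let $\mathcal M=\mathcal M(\Omega)$ be the set of matchings covering exactly $\Omega$. There are $(pm)!/m!$ of them. Define a matrix $R=R_\Omega$ indexed by $\mathcal M$:
$$R(\pi,\pi')=\eta^{\,m-|\pi\cap\pi'|}.$$
If $1_C$ is the indicator vector of those $\pi$ that contain a matching $C$, the binomial theorem gives
$$R=\sum_C(1-\eta)^{|C|}\eta^{m-|C|}\,|1_C\rangle\langle1_C|.\tag{2}$$

**Lemma 1.** *In either ensemble, if $\lambda\le1$ and $m=o(\sqrt N)$, then $\rho_\lambda$ is within trace distance $o(1)$ of the following state: choose $\Omega\subset\{1,\dots,N\}$ uniformly among sets of size $pm$, and prepare $R_\Omega/|\mathcal M|$. Here $\pi$ stands for the uniform superposition of the $m!$ assignments of its edges to the copies.*

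*Proof.* Let $Y=|T_0|^{2m}/(N^p(1+\lambda^2))^m$. The moments of the noncentral chi-squared distribution give $\mathbb EY,\ \mathbb EY^2=1+O(m^2/N^p)$. So we may replace $\rho_\lambda$ by $\rho'=\mathbb E\,Y(|\psi\rangle\langle\psi|)^{\otimes m}$.

Let $P$ project onto basis states with $pm$ distinct indices. The amplitude of $|T_0\rangle^{\otimes m}$ on $\pi$ is $\sqrt{m!}\prod_{e\in\pi}(T_0)_e$. Flipping the sign of one coordinate shows that $\langle\pi|\rho'|\pi'\rangle=0$ unless $\pi,\pi'$ cover the same set $\Omega$. If they do, then
$$\langle\pi|\rho'|\pi'\rangle=\frac{m!}{N^{pm}}\sum_{C\subset\pi\cap\pi'}(1-\eta)^{|C|}\eta^{m-|C|}\;\mathbb E\prod_{\mu}v_\mu^2,$$
where $\mu$ runs over the points of $\Omega$ not covered by $C$. The expectation is $1-O(m^2/N)$. Each term of (2) is positive semidefinite, so $P\rho'P$ lies between $1-o(1)$ and $1$ times the claimed state. In particular $\operatorname{tr}P\rho'\to1$, which implies $\|\rho'-P\rho'P\|_1\to0$. ∎

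### 2.2 The Threshold

For $\lambda=0$ we have $R=I$. The limiting relative entropy and its variance are therefore
$$D_m(\eta)=\tau(R\log R),\qquad V_m(\eta)=\tau(R\log^2R)-D_m(\eta)^2.$$

**Theorem 1.** *Let $m\to\infty$ with $(p\eta)^pm^{p-1}\to\theta\in(0,\infty)$.*

1. *If $\theta<\theta_p$, then $D_m\to0$.*
2. *If $\theta>\theta_p$, then $m^{-1/p}D_m\to\Phi(\theta)>0$.*
3. *We have $V_m=O(m^{1/p})$.*

This suggests the following test.

> **Algorithm 1.** Input: $m$ copies of $\psi$, and the value of $\lambda$ to be tested.
>
> 1. Measure which indices occur among the $pm$ qudits, without measuring their positions. If one is repeated, report no spike.
> 2. Measure $R_\Omega$ for the observed set $\Omega$. Report a spike if the outcome is at least $e^{D_m/2}$.

**Theorem 2.** *Let $m_c=\gamma_p\lambda^{-2p/(p-1)}$. Suppose that $\lambda\to0$ and $m_c=o(\sqrt N)$, and fix $\epsilon>0$. In either ensemble, detection is impossible for $m\le(1-\epsilon)m_c$ and possible for $m\ge(1+\epsilon)m_c$.*

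*Proof.* Copies can be discarded, so it suffices to take $m=(1\pm\epsilon+o(1))m_c$. Then $\theta=(1\pm\epsilon)^{p-1}\theta_p$, and Lemma 1 applies. Below threshold, use Pinsker's inequality. Above threshold, use Algorithm 1. On the limiting states, its false positive probability is at most $e^{-D_m/2}$ by Markov's inequality. Its false negative probability is at most $4V_m/D_m^2=O(m^{-1/p})$ by Chebyshev's inequality. ∎

## 3 Overlaps

We first write $R$ as a Gram matrix. Take one qubit for each possible edge, so that basis states $|\sigma\rangle$ are sets of edges. For a matching $\pi$, let $\phi_\pi$ be the product state equal to $\sqrt\eta\,|0\rangle+\sqrt{1-\eta}\,|1\rangle$ on the edges of $\pi$ and to $|0\rangle$ elsewhere. For $\pi\in\mathcal M(\Omega)$,
$$\langle\phi_\pi|\sigma\rangle=\eta^{m/2}\lambda^{-|\sigma|}\,1[\sigma\subset\pi].\tag{3}$$
Let $\Gamma_\Omega$ map $|\pi\rangle$ to $\phi_\pi$, and let $\Pi_\Omega$ project onto its range. Then $R_\Omega=\Gamma_\Omega^\dagger\Gamma_\Omega$. By (3) the $\phi_\pi$ are linearly independent, so $R_\Omega$ is invertible.

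Suppose $|\Omega'|=pm$ and $|\Omega'\setminus\Omega|=r$. With $X=\Gamma_\Omega^\dagger\Gamma_{\Omega'}$, define
$$u_r=\tau(X^\dagger R_\Omega^{-1}X),\qquad
\kappa_r=\int_0^\infty\tau\big(X^\dagger(R_\Omega+s)^{-1}X(R_{\Omega'}+s)^{-1}\big)\,ds.$$
These depend only on $r,m,\eta$. Note that $u_r$ is the mean of $|\Pi_\Omega\phi_{\pi'}|^2$ over $\pi'\in\mathcal M(\Omega')$. Since $\int_0^\infty\frac{ds}{(x+s)(y+s)}\le\frac1{2x}+\frac1{2y}$, we have $\kappa_r\le u_r\le1$. Also $\kappa_0=1$.

**Assumption 1.** *Constants $z>b$ and $0<\theta_1<F(z)$ are fixed, and $q=1-1/z$. The number $m$ exceeds a constant depending on $p,z,\theta_1$, and $0<(p\eta)^pm^{p-1}\le\theta_1$.*

Estimates made under this assumption are uniform in $\eta$. We also fix $\theta_2$ with $\theta_1<\theta_2<F(z)$.

### 3.1 Bounding the Projection

**Lemma 2.** *Under Assumption 1, $u_r\le2(\eta q^p+r/m)^r$ for $1\le r\le m^{1/(2p)}$.*

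*Proof.* Fix $\pi'\in\mathcal M(\Omega')$. Let $\pi_0$ consist of its edges inside $\Omega$, and let $n=m-|\pi_0|\le r$. By (3), $\Pi_\Omega\phi_{\pi'}=\eta^{n/2}\Pi_\Omega\phi_{\pi_0}$. We claim that
$$|\Pi_\Omega\phi_{\pi_0}|^2\le2q^{pn}.\tag{4}$$
Given this, $u_r\le2\,\mathbb E(\eta q^p)^n$. Place the $r$ points of $\Omega'\setminus\Omega$ into a uniform matching one at a time. Each lands in an edge already used with conditional probability at most $r/m$, and otherwise increases $n$ by one. This gives the lemma.

To prove (4), define
$$q_0=1,\qquad \frac{q_a}{1-q_a}=\theta_2\,q_{a-1}^{\,b}\quad(a\ge1).$$
This sequence decreases. If its limit $q'$ is positive, then $F(1/(1-q'))=\theta_2<F(z)$, which forces $q'<q$ by (1). So there is a constant $a_0$ with $q_{a_0}\le q$.

*The exploration.* Fix $C\subset\pi_0$. We describe a randomized procedure that reveals some edges of an unknown $\pi\in\mathcal M(\Omega)$ containing $C$. It keeps an ordered list of points, each with a height. Initially the list holds the $pn$ points not covered by $\pi_0$, at height $a_0$. A point is *exposed* if it is an initial point, or if its edge in $\pi_0$ meets an edge already revealed.

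While the list is nonempty, remove its first point $\mu$, of height $a$, and proceed as follows.

- With probability $q_a$, skip $\mu$. Otherwise reveal the edge $e\in\pi$ containing $\mu$, and remove the points of $e$ from the list.
- Call a revealed edge *regular* if its other $p-1$ points were unexposed and lie in distinct edges of $\pi_0$. In that case, append the remaining $b$ points of those edges at height $a-1$. For an irregular edge, append nothing.

Points of height zero are always skipped, so only $O(r)$ points are ever exposed. Listed points are exposed, are not covered by $C$ or by a revealed edge, and are listed only once. No revealed edge belongs to $\pi_0$. Indeed, a listed point either has no edge in $\pi_0$, or has one that meets a different edge of $\pi$.

A *transcript* $\omega$ is a complete sequence of outcomes that is possible for some $\pi$. Let $\sigma(\omega)$ be its set of revealed edges, and let $w(\omega)$ be the product of its coin probabilities. On input $\pi\supset C$, it occurs with probability $w(\omega)1[\sigma(\omega)\subset\pi]$. These probabilities sum to one. Hence, by (3), the vector
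$$\xi_C=\sum_\omega w(\omega)\,\lambda^{|\sigma(\omega)|}\,|C\cup\sigma(\omega)\rangle$$
has the same inner product as $|C\rangle$ with every $\phi_\pi$. That is, $\Pi_\Omega\xi_C=\Pi_\Omega|C\rangle$.

*The norm of $\xi_C$.* Fix a small $\delta>0$, and suppose that $k=m-|C|$ satisfies
$$pk\le(1+\delta)(\theta_1m)^{1/p}.\tag{5}$$
Several transcripts may give the same $\sigma$. Among these, a step at a point not covered by $\sigma$ must be a skip, and a step at a covered point has at most two outcomes. So, if $f(\omega)$ counts the skipped points covered by $\sigma$,
$$\sum_{\omega:\,\sigma(\omega)=\sigma}(1-\delta)^{|\sigma|}\delta^{f(\omega)}\le1.$$
Every point counted by $f$ lies in an irregular edge. Writing $i(\omega)$ for the number of irregular edges, Cauchy–Schwarz gives
$$|\xi_C|^2\le\sum_\omega w(\omega)^2\Big(\frac{\lambda^2}{1-\delta}\Big)^{|\sigma(\omega)|}\delta^{-p\,i(\omega)}.$$

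Each summand is a product of weights, one for each step. We show by backward induction that the total weight of the continuations of any partial transcript is at most the product of $q_a$ over its list.

A step of height zero has weight $q_0=1$. At a step of height $a\ge1$, there are at most $p(pk)^{p-1}$ possible edges, of which $O(rk^{p-2})$ are irregular. A regular edge adds $b$ points of height $a-1$. An irregular edge removes fewer than $p$ further points from the list. So it suffices that $q_a^2+(1-q_a)^2J\le q_a$, where
$$J=\frac{\lambda^2}{1-\delta}\Big[p(pk)^{p-1}q_{a-1}^{\,b}+O(rk^{p-2})(\delta q_{a_0})^{-p}\Big].$$
By (5) and Assumption 1,
$$J\le\frac{(1+\delta)^{p-1}}{1-\delta}\,\theta_1q_{a-1}^{\,b}+o(1)\le\theta_2q_{a-1}^{\,b}=\frac{q_a}{1-q_a}$$
for small $\delta$ and large $m$. This completes the induction, and $|\xi_C|^2\le q^{pn}$.

*Summing over $C$.* When (5) fails, redefine $\xi_C=|C\rangle$. Every basis state in $\xi_C$ intersects $\pi_0$ in exactly $C$, so the $\xi_C$ are orthogonal. Replacing each $|C\rangle$ in $\phi_{\pi_0}$ by $\xi_C$ gives
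$$|\Pi_\Omega\phi_{\pi_0}|^2\le\mathbb E\,|\xi_C|^2,$$
where $C$ keeps each edge of $\pi_0$ independently with probability $1-\eta$. By a Chernoff bound, (5) fails with probability at most $e^{-cm^{1/p}}$ for some $c>0$. This is at most $q^{pn}$ for large $m$, proving (4). ∎

### 3.2 Overlaps as Moments

The next lemma lets us use large $r$ to compare the $\kappa_r$ at small $r$.

**Lemma 3.** *There is a random integer $S\in[0,pm]$ with $\binom{pm}r\kappa_r=\mathbb E\binom Sr$ for all $0\le r\le pm$.*

*Proof.* For $x\in\mathbb Z_\ell^{pm}$, let $\Omega_x=\{(i,x_i):1\le i\le pm\}$ and
$$W_x(s)=\Gamma_{\Omega_x}(R_{\Omega_x}+s)^{-1}\Gamma_{\Omega_x}^\dagger.$$
If $x-y$ has Hamming weight $r$, then $\kappa_r=|\mathcal M|^{-1}\int_0^\infty\operatorname{tr}(W_x(s)W_y(s))\,ds$. This kernel is positive semidefinite and translation invariant, and $\kappa_0=1$. So it equals $\mathbb E\chi(x-y)$ for a random character $\chi$.

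Let $S$ count the coordinates on which $\chi$ is trivial, and average over all $x-y$ of weight $r$. A coordinate in the support contributes $1$ if $\chi$ is trivial there, and $-1/(\ell-1)$ otherwise. Thus $\kappa_r=\mathbb E\binom Sr/\binom{pm}r+O(1/\ell)$. Take a subsequential limit of the law of $S$ as $\ell\to\infty$. ∎

## 4 Spectrum of the Matrix $R$

### 4.1 Adding One Copy

Fix $\mu\in\Omega$. For each edge $e$ containing $\mu$, let $P_e$ project onto the matchings that contain $e$. Put
$$\tilde R=\sum_{e\ni\mu}P_eRP_e,\qquad\Delta=R-\tilde R.$$
Each block of $\tilde R$ is the matrix $R$ for $m-1$ copies. Define
$$K_m=\int_0^\infty\tau\big(\Delta(R+s)^{-1}\Delta(R+s)^{-1}\big)\,ds,$$
and define $\tilde K_m$ in the same way with $\tilde R$ in both resolvents.

Both quantities are overlaps. First, let $\Omega'$ be $\Omega$ with $\mu$ replaced by a new point, and identify their matchings by relabeling. Then
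$$X=R-(1-\eta)\tilde R=\eta R+(1-\eta)\Delta.$$
Since $\tau(R)=1$ and $\tau(\Delta)=0$,
$$\kappa_1=\eta^2+(1-\eta)^2K_m.\tag{6}$$
This $X$ is $\eta$ times the Gram matrix of the vectors $\phi_{\pi\setminus e}$, where $e$ is the edge of $\pi$ at $\mu$. Hence $R\ge(1-\eta)\tilde R$.

Second, for $m+1$ copies, the $(e,e')$ block of $\Delta$ with $e\ne e'$ is $\eta\,\Gamma_{\Omega\setminus e}^\dagger\Gamma_{\Omega\setminus e'}$. There are $p!\binom{p-1}r\binom{pm}r$ edges $e'\ni\mu$ with $r$ points outside $e$. Lemma 3 and Vandermonde's identity give
$$\tilde K_{m+1}\le\eta^2p!\sum_{r=0}^{p-1}\binom{p-1}r\binom{pm}r\kappa_r=p\eta^2\,\mathbb E\prod_{i=1}^{p-1}(S+i).\tag{7}$$

**Lemma 4.** *Under Assumption 1,*
$$K_m\le\tfrac1p\,q^2z^{1/p}m^{1/p-1},\qquad\tilde K_{m+1}\le zK_m+O(\eta^2).$$

*Proof.* Let $s_0=(\theta_2m)^{1/p}q^p$ and $r=\lfloor m^{1/(2p)}\rfloor$. Lemmas 2 and 3 give
$$\Pr[S>s_0]\le2\Big(\frac{(\theta_1m)^{1/p}q^p+pr}{s_0-r}\Big)^r,$$
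which is smaller than any power of $1/m$. So $pm\kappa_1=\mathbb ES\le s_0+o(1)$. The first bound follows from (6), because $\theta_2^{1/p}q^p<F(z)^{1/p}q^p=q^2z^{1/p}$.

For $0\le S\le s_0$, convexity gives
$$\prod_{i=1}^{p-1}(S+i)\le(p-1)!+S\,(s_0+p)^{p-1}/s_0.$$
Hence (7) is at most $(1+o(1))\,p^2\eta^2m\,s_0^{p-2}\kappa_1+O(\eta^2)$. Finally, $p^2\eta^2m\,s_0^{p-2}\le\theta_2q^{p(p-2)}<z$, and $\kappa_1\le K_m+\eta^2$. ∎

We now replace the pair $R,\tilde R$ by a scalar random variable. Write $A_+$ and $A_-$ for the positive and negative parts of $A$, both nonnegative. Frenkel's formula [16] states that for positive definite $A,B$,
$$D(A\|B)=\tau(A-B)+\int_{-\infty}^\infty\frac{\tau\big(((1-t)A+tB)_-\big)}{|t|(t-1)^2}\,dt.\tag{8}$$

**Lemma 5.** *There is a bounded random variable $Z=Z_m\ge1-\eta$ such that*
$$D_m-D_{m-1}=\mathbb E(Z\log Z-Z+1),\qquad\eta\,\partial_\eta D_m=m\,\mathbb E(Z-1)\log Z,$$
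$$K_m=\mathbb E\frac{(Z-1)^2}Z,\qquad\tilde K_m=\mathbb E(Z-1)^2.$$
*In particular, $D_m$ is nondecreasing in $m$ and in $\eta$.*

*Proof.* The function $x\mapsto\tau((R-x\tilde R)_+)$ is convex. It equals $1-x$ for $x\le1-\eta$ and vanishes for large $x$. So it equals $\mathbb E(Z-x)_+$ for a bounded $Z\ge1-\eta$ of mean one. It follows that $\tau((\alpha R+\beta\tilde R)_-)=\mathbb E(\alpha Z+\beta)_-$ for all real $\alpha,\beta$.

Put $R(t)=\tilde R+t\Delta$ and $Z(t)=1-t+tZ$. Applying (8) to matrices and to scalars gives
$$D(R(t)\|R(t'))=\mathbb E\,Z(t)\log\frac{Z(t)}{Z(t')}\qquad(t,t'\in[0,1]).$$
Expanding to second order in $t-t'$, at $t'=1$ and at $t'=0$, gives the formulas for $K_m$ and $\tilde K_m$.

Since $\log\tilde R$ is block diagonal, $\tau(R\log\tilde R)=\tau(\tilde R\log\tilde R)=D_{m-1}$. So $D_m-D_{m-1}=D(R\|\tilde R)$.

Two matchings $\pi,\pi'$ have different edges at exactly $p(m-|\pi\cap\pi'|)$ points. Therefore $\eta\,\partial_\eta R$ is $1/p$ times the sum of $\Delta$ over all $\mu$. By symmetry,
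$$\eta\,\partial_\eta D_m=m\,\tau(\Delta\log R)=m\big[D(R\|\tilde R)+D(\tilde R\|R)\big].\qquad∎$$

To make the number of copies continuous, let $m$ be Poisson with mean $M$. Put $\mathcal D(M,\eta)=\mathbb ED_m(\eta)$, and from now on let $Z$ denote $Z_{m+1}$ with this random $m$. Lemma 5 gives
$$\partial_M\mathcal D=\mathbb E(Z\log Z-Z+1),\qquad\eta\,\partial_\eta\mathcal D=M\,\mathbb E(Z-1)\log Z.\tag{9}$$
Along a curve $\eta=cM^{-(p-1)/p+\epsilon}$, we therefore have
$$\frac{d\mathcal D}{dM}=\frac1p\,\mathbb Eg(Z)+\epsilon\,\mathbb E(Z-1)\log Z.\tag{10}$$

Let $A=\mathbb E(Z-1)^2/Z$ and $B=\mathbb E(Z-1)^2$. Under Assumption 1 with $M$ in place of $m$,
$$A\le\tfrac1p\,q^2z^{1/p}M^{1/p-1},\qquad B\le zA+O(\eta^2).\tag{11}$$
To see this, apply Lemma 4 for $|m-M|\le M^{2/3}$, with slightly smaller $z$ and slightly larger $\theta_1$. In that range, consecutive Poisson weights have ratio $1+o(1)$, which absorbs the shift from $K_m$ to $K_{m+1}$. Other values of $m$ are negligible, since (6) and (7) give $K_m\le(1-\eta)^{-2}$ and $\tilde K_{m+1}=O(\eta^2(m+1)^{p-1})$.

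Finally, let $h(x)=xg(x)/(x-1)^2$. Lemma 6 in the appendix says that for $y\ge z_p$, the slope $h'(y)$ is positive and the tangent at $y$ lies above $h$ on the range of $Z$, once $\eta$ is small. Multiplying by $(Z-1)^2/Z$ and averaging,
$$\mathbb Eg(Z)\le h(y)A+h'(y)(B-yA).\tag{12}$$

### 4.2 Below the Threshold

Let $\theta<\theta_1<\theta_p$, and choose $z\in(b,z_p)$ with $F(z)>\theta_1$. Using (11), and (12) at $y=z_p$,
$$\mathbb Eg(Z)\le-h'(z_p)(z_p-z)A+O(\eta^2).$$
Also $\mathbb E(Z-1)\log Z\le A+B\le(1+z)A+O(\eta^2)$. So we can fix $\epsilon\in(0,1/6)$ and $M_0$ such that (10) is at most $O(\eta^2)$ whenever $M\ge M_0$ and $(p\eta)^pM^{p-1}\le\theta_1$.

Take the curve with this $\epsilon$ through the point $(m,\eta)$ of Theorem 1. Its constant is $c=O(m^{-\epsilon})$. The quantity $(p\eta)^pM^{p-1}$ increases along the curve, so the bound applies for all $M_0\le M\le m$. Since $(p-1)/p-\epsilon>1/2$, integration gives
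$$\mathcal D(m,\eta)\le\mathcal D\big(M_0,\;cM_0^{-(p-1)/p+\epsilon}\big)+O(c^2).$$
The first term tends to zero by dominated convergence, because $M_0$ is fixed and $c\to0$. Monotonicity gives $D_m\le3\mathcal D(m,\eta)$ for large $m$. This proves part 1.

### 4.3 Above the Threshold

Write $d_M(\theta)=M^{-1/p}\mathcal D(M,\eta)$, where $(p\eta)^pM^{p-1}=\theta>\theta_p$.

*Upper bound.* Take any $z>z(\theta)$. Use (10) with $\epsilon=0$, then (12) at $y=z$, then (11):
$$\frac{d\mathcal D}{dM}\le\frac1{p^2}\,h(z)\,q^2z^{1/p}M^{1/p-1}+O(\eta^2).$$
We have $h(z)q^2=g(z)/z$. Integrating and letting $z\downarrow z(\theta)$ gives $\limsup d_M(\theta)\le\Phi(\theta)$.

*Lower bound.* We integrate down from large $\theta$. The function
$$h_1(x)=\frac{x\log x}{x-1}=\int_0^1\frac{x\,dt}{1-t+tx}$$
is increasing and concave. So (9) gives
$$\eta\,\partial_\eta\mathcal D\le M\big[h_1(z)A+h_1'(z)(B-zA)\big].$$
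Apply (11) and let $z\downarrow z(\theta)$. This yields
$$\limsup_{M\to\infty}\theta\,d_M'(\theta)\le\frac1{p^2}\,q\,z^{1/p}\log z=\theta\,\Phi'(\theta).\tag{13}$$
The equality follows from (1) and the identity $(1/p-1)g(z)+zg'(z)=\frac1p(z-b)\log z$. Using a single $z$ shows that $d_M'$ is uniformly bounded on compact intervals for large $M$. By Fatou's lemma, for $\theta'>\theta$,
$$\liminf d_M(\theta)-\Phi(\theta)\ \ge\ \liminf d_M(\theta')-\Phi(\theta').\tag{14}$$

It remains to estimate the right side for large $\theta'$. Choose $\pi$ uniformly, and form $C$ by deleting each edge with probability $\eta$. By (2), $R/|\mathcal M|$ is a mixture of pure states whose weights are the law of $C$. Its entropy is at most the Shannon entropy $H(C)$. With $k=m-|C|$,
$$D_m\ge H(\pi)-H(C)=H(\pi|C)-H(C|\pi)\ge\mathbb E\log\frac{(pk)!}{k!}-m\eta\log\frac e\eta.$$
By Stirling's formula and the convexity of $k\log k$, this is at least
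$$m\eta\big[\log\big((p\eta)^pm^{p-1}\big)-p\big]-O(\log m).$$
Hence $\liminf d_M(\theta')\ge\frac1p\theta'^{1/p}(\log\theta'-p)$. Since $z(\theta')=\theta'+O(1)$, this differs from $\Phi(\theta')$ by $O(\theta'^{1/p-1}\log\theta')$. Letting $\theta'\to\infty$ in (14) proves $d_M(\theta)\to\Phi(\theta)$.

To return to fixed $m$, monotonicity and $D_m\le\log|\mathcal M|$ give
$$\mathcal D(m-m^{2/3},\eta)-o(1)\le D_m(\eta)\le(1+o(1))\,\mathcal D(m+m^{2/3},\eta).$$
Each $d_M$ is monotone and $\Phi$ is continuous, so part 2 follows.

Remark: by (13), $\Phi$ has positive slope at $\theta_p$. The transition is therefore of first order.

### 4.4 Fluctuations

We use an Efron–Stein argument for a product state; see Ref. [19] for a general quantum version. Fix $\pi$ and let $f=\Gamma_\Omega(\log R)|\pi\rangle$. All diagonal entries of a function of $R$ are equal, so
$$V_m=|f|^2-|\langle\phi_\pi|f\rangle|^2.$$
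Let $Q_e$ project qubit $e$ onto the state orthogonal to its factor in $\phi_\pi$. These projectors commute, so
$$V_m\le\sum_e|Q_ef|^2=\frac1p\sum_\mu\sum_{e\ni\mu}|Q_ef|^2.$$

Fix $\mu$, and let $L=\log R-\log\tilde R$. If $\pi'$ has the same edge at $\mu$ as $\pi$, then $Q_e\phi_{\pi'}=0$ for all $e\ni\mu$. Thus $Q_ef=Q_e\Gamma_\Omega L|\pi\rangle$.

For the one such edge in $\pi$, the squared norm is at most $\langle\pi|LRL|\pi\rangle$. For the others, $Q_e\Gamma_\Omega=Q_e\Gamma_\Omega P_e$, so the squared norms sum to at most $\langle\pi|L\tilde RL|\pi\rangle$. Averaging over $\pi$ and using $\tilde R\le2R$ gives $V_m\le3m\,\tau(RL^2)$.

Let $x_i,|i\rangle$ and $y_j,|\tilde j\rangle$ be the eigenvalues and eigenvectors of $R$ and $\tilde R$. Since $x\log^2(x/y)\le(x-y)^2/y$,
$$\tau(RL^2)=\frac1{|\mathcal M|}\sum_{i,j}x_i\log^2(x_i/y_j)\,|\langle i|\tilde j\rangle|^2\le\tau(\Delta\tilde R^{-1}\Delta).$$
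The block expansion in (7) bounds the right side, with $u_r$ for $m-1$ copies in place of $\kappa_r$. By Lemma 2 it is $O(\eta^2m^{(p-1)/p})=O(m^{1/p-1})$. This proves part 3 and completes the proof of Theorem 1. ∎

## 5 Arbitrary Dimension

When indices repeat, Lemma 1 no longer applies. Simpler arguments still locate the threshold up to a constant.

**Theorem 3.** *Consider the complex ensemble, and let $\bar m=\min(m,N^p)\to\infty$. There are $c_1,c_2>0$, depending only on $p$, such that detection is impossible for $\lambda^2\le c_1\bar m^{-(p-1)/p}$ and possible for $\lambda^2\ge c_2\bar m^{-(p-1)/p}$.*

*Proof. Detection.* Keep $m'=\lfloor(4e)^{-p}\bar m\rfloor$ copies, and let $k=\lceil\bar m^{1/p}\rceil$. For each set of $k$ copies, take the projector onto the symmetric subspace of their $pk$ qudits. This is the check that Ref. [1] applies to its input state. Let $W$ be the sum of these projectors.

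For $\lambda=0$, any $k$ copies are maximally mixed on a space of dimension at least $N^{pk}/k!$. The mean of $W$ is therefore at most
$$\frac{m'^k}{N^{pk}}\binom{N+pk}{pk}\le\Big[e\,m'^{1/p}\Big(\frac1{pk}+\frac1N\Big)\Big]^{pk}\le2^{-pk}.$$
Use the measurement whose accepting operator is $W(W+2^{-k})^{-1}$. For $\lambda=0$ it accepts with probability $o(1)$.

Let $u=v^{\otimes p}/N^{p/2}$, and let $n_u$ count the copies in state $u$. Then $W\ge\binom{n_u}k$. The function $x/(x+2^{-k})$ is operator monotone, so the acceptance probability is at least $\Pr[n_u\ge k]/(1+2^{-k})$. With a spike, $|\langle u|\psi\rangle|^2=(1+o(1))\eta$ with high probability. For large $c_2$ we have $m'\eta\ge2k$, so $\Pr[n_u\ge k]\to1$.

*Impossibility.* Let $\nu=2m/N^p$. Prepare a coherent state of $N^p$ bosonic modes with amplitudes $\sqrt\nu\,T_0$, and measure the total boson number. This gives a Poisson number of copies of $\psi$, at least $m$ with high probability. So it suffices to prove impossibility for this state.

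For $\lambda=0$ it is the thermal state $\sigma$ with mean occupation $\nu$ per mode. With a given spike, mode $u$ is displaced and its phase is averaged. Put $M'=N^p\nu/(1+\nu)$, which lies in $[2\bar m/3,2\bar m]$. The Laguerre formula for the number distribution of a displaced thermal state writes the spiked state as
$$\mathbb E_k\,\sigma R_k,\qquad R_k=\nu^{-k}\,\mathbb E_v\binom{n_u}k,$$
where $k$ is Poisson with mean $\lambda^2M'$. Each $R_k$ commutes with $\sigma$ and has mean one.

Write $\binom{n_u}k=(a_u^\dagger)^ka_u^k/k!$ and apply Wick's theorem, with $d$ contractions in each direction between the two factors of $R_k$. For independent spikes $u,u'$,
$$\operatorname{tr}\sigma R_k^2=\sum_{d=0}^k\binom kd^2\Big(\frac{1+\nu}\nu\Big)^d\,\mathbb E|\langle u|u'\rangle|^{2d}.$$
Since $\mathbb E|\langle u|u'\rangle|^{2d}\le(2pd/N)^{pd}$,
$$\|\sigma R_k-\sigma\|_1^2\le\operatorname{tr}\sigma R_k^2-1\le\sum_{d=1}^k\Big(\frac{e^2(2p)^pk^2d^{p-2}}{M'}\Big)^d.\tag{15}$$
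With high probability $k\le k_0=3c_1\bar m^{1/p}$. For such $k$, the $d$-th term is at most $[O(c_1^p)(d/k_0)^{p-2}]^d$. For small $c_1$, the sum tends to zero by dominated convergence. ∎

## 6 Discussion

The input state alone is enough to detect the spike, and in large dimension we have found exactly how many copies this takes. By Theorem 3, $m\le N^p$ copies have the same threshold, up to a constant, as a fully known tensor of dimension $m^{1/p}$.

The exact constant is proved only for $m_c=o(\sqrt N)$. We expect it to persist for $m_c=o(N^p)$, and then to cross over to the classical threshold. We have not treated recovery. We also note that $g(e^x)=0$ is the equation that determines the satisfiability threshold of random $p$-XORSAT [20]. We know of no reduction between the two problems.

Algorithm 1 is not claimed to be efficient. For typical $k$, the terms of (15) with $d\le\ell$ are small unless $\bar m\lambda^4\ell^{p-2}$ is at least a constant. At $\bar m=N^p$ this is the tradeoff of the spectral algorithms [1,5,6]. This suggests, without proving, that efficient tests need roughly $\lambda^{-4}$ copies. If so, the gap between statistical and computational thresholds in tensor PCA survives in a form that does not involve the dimension.

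## Appendix A: A Tangent Line Inequality

**Lemma 6.** *There is $x_0<1$, depending only on $p$, such that $h(x)\le h(y)+h'(y)(x-y)$ for all $x\ge x_0$ and $y\ge z_p$. Moreover, $h'(y)>0$.*

*Proof.* Direct integration gives
$$h(x)=\int_0^1\frac{(1-pt)\,x}{1-t+tx}\,dt.$$
So $h(1)=1-p/2$, and $h(y)+h'(y)(x-y)-h(x)=(x-y)^2I(x,y)$, where
$$I(x,y)=\int_0^1\frac{(1-pt)\,t(1-t)}{(1-t+ty)^2(1-t+tx)}\,dt.$$
The integrand changes sign once, from positive to negative. Increasing $x$ or $y$ multiplies it by a positive decreasing function of $t$, and so preserves positivity of $I$. By continuity, it suffices to show $I(1,z_p)>0$.

Since $g(z_p)=0$, that condition reads
$$(z_p-1)h'(z_p)=\frac{z_p-b}{z_p+p-1}<\frac p2-1.$$
For $p\ge4$ the fraction is less than one, so this holds. For $p=3$ it is equivalent to $z_3<10$, which holds because $g(10)=12\log10-27>0$.

Finally, $h(x)\to\infty$ as $x\to\infty$, so a line lying above it has positive slope. ∎
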